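# Self-improvement of the tangential cone condition and iterative regularization for cone constants below three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonlinear ill-posed equations in Banach spaces whose operator satisfies the tangential cone condition on a ball, with a constant $L$ that may exceed one. For $L<3$ the condition improves itself: an operator with $k\ge2$ bounded derivatives has degree of nonlinearity $(1-\frac1{k-1},1+\frac1{k-1})$, and an analytic operator satisfies the strong cone condition up to a logarithm. For $L\ge3$ the statements with $k\le3$ remain true and the others fail.

As a consequence, a Landweber-type iteration in a smooth space that is convex of power type attains locally the rate given by a conditional stability estimate, provided that the stability modulus is of smaller order than a critical one. The critical modulus is $\delta^{1/k}$ for $L<3$, or $1/|\ln\delta|$ in the analytic case, and $\delta^{1/\min\{k,3\}}$ for $L\ge3$.

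These thresholds are sharp for every $L>1$, already in Hilbert spaces. If the modulus has a concave square and is not bounded by a multiple of the critical one, then no deterministic method with a prescribed number of evaluations of the operator and its first two derivatives guarantees any rate, however good the initial guess.

**Key words:** iterative regularization, tangential cone condition, degree of nonlinearity, Banach spaces, conditional stability, lower complexity bounds

**AMS subject classifications:** 47J06, 65J15, 65J20, 65Y20

## 1 Introduction

We study ill-posed equations

$$F(x)=y,\tag{1}$$

in which a nonlinear operator $F$ maps a subset $\mathcal D(F)$ of a real Banach space $\mathcal X$ into a real Banach space $\mathcal Y$. In place of $y$ one knows an element $y^\delta$ with $\|y^\delta-y\|\le\delta$. Tikhonov regularization of (1) asks for a global minimizer of a non-convex functional. Iterative methods avoid this, but their analysis needs control of the linearization error

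$$T(\tilde x,x):=F(\tilde x)-F(x)-F'(x)(\tilde x-x).$$

The usual tool is the tangential cone condition

$$\|T(\tilde x,x)\|\le L\,\|F(\tilde x)-F(x)\|\tag{2}$$

for all $x,\tilde x$ in a ball around a solution. Hanke, Neubauer and Scherzer [5] used it with $L<\frac12$. Hein and Kazimierski [8] proved convergence of a Landweber iteration in Banach spaces for every $L<1$; see also [14]. Kindermann [15] reached the constant one for a weak form of (2). For convergence rates under cone conditions and related restrictions we refer to [11], [12] and [13].

For $L>1$ the residual can have stationary points that are not solutions, and to our knowledge no convergence theory for iterative methods makes use of such constants. One can then fall back on the theory for operators with a Lipschitz derivative. It requires a source condition of order at least $\frac12$, as in [1] and [19], or Hölder stability with an exponent above $\frac12$, as in [4]; compare also [16, Corollary 3]. Less regular solutions are not covered.

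We ask which cone constants allow a local convergence theory at all. The answer depends on the smoothness of $F$, and for smooth operators the decisive constant is three. If $L<3$ and $F$ has $k\ge2$ bounded derivatives on the ball, we prove that

$$\|T(\tilde x,x)\|\le C\,\|F(\tilde x)-F(x)\|^{1-\frac1{k-1}}\,\|\tilde x-x\|^{1+\frac1{k-1}}\tag{3}$$

on the ball of half the radius. If $L<3$ and $F$ is analytic with uniform bounds, then

$$\|T(\tilde x,x)\|\le C\,\|F(\tilde x)-F(x)\|\,\|\tilde x-x\|\,\ln\Big(e+\frac1{\|F(\tilde x)-F(x)\|}\Big).\tag{4}$$

In the terminology of Hofmann and Scherzer [10], the degree of nonlinearity $(1,0)$ thus almost implies the degree $(1,1)$, which is the strong cone condition. For $k\le3$, estimate (3) holds with every finite $L$.

These estimates lead to a classification. Suppose that the solution obeys a conditional stability estimate with modulus $\psi$, and define the critical modulus $\psi_*(\delta)$ by the following table.

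| | $L<3$ | $L\ge3$ |
|---|---|---|
| $k$ bounded derivatives | $\delta^{1/k}$ | $\delta^{1/\min\{k,3\}}$ |
| analytic | $1/\ln(e+1/\delta)$ | $\delta^{1/3}$ |

- If $\psi=o(\psi_*)$ and $\mathcal X$ is smooth and $s$-convex, then a Landweber-type method started close to the solution reaches the error $\psi((1+\tau)\delta)$ in $O(\delta^{-s})$ steps. Any discrepancy parameter $\tau>1$ may be used (Theorem 5.2).
- If $L>1$, $\psi^2$ is concave and $\psi\ne O(\psi_*)$, then no deterministic method with a prescribed number of evaluations of $F,F',F''$ guarantees any rate (Theorem 6.1).

For $L<1$ no restriction on $\psi$ is needed, as in the classical theory. For infinitely differentiable operators and Hölder stability with an exponent below $\frac13$, the admissible cone constants are therefore exactly those with $L<3$.

Section 2 collects the assumptions and Section 3 describes the algorithm. Section 4 contains the two estimates for curves on which the positive results rest. In Section 5 we deduce (3), (4) and the convergence rates. Section 6 proves the lower bounds, including an exponential one for randomized methods and mildly ill-posed problems.

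## 2 Preliminaries

We write $\mathcal B_\varrho(x)$ for the open ball of radius $\varrho$ around $x$. The smoothness index $k$ is an integer $k\ge2$ or the symbol $\omega$, which stands for analyticity and counts as larger than every integer. A *modulus* is a continuous non-decreasing function $\psi:[0,\infty)\to[0,\infty)$ that vanishes exactly at zero.

In a smooth space $\mathcal X$, let $J_s$ be the derivative of $\frac1s\|\cdot\|^s$, and let

$$\Delta_s(\tilde x,x):=\tfrac1s\|\tilde x\|^s-\tfrac1s\|x\|^s-\langle J_s(x),\tilde x-x\rangle$$

be the Bregman distance. We use the following assumptions.

**(A1)** The space $\mathcal X$ is smooth and $s$-convex for some $s\in[2,\infty)$.

**(A2)** Equation (1) has a solution $x^\dagger$ with $\mathcal B_\varrho(x^\dagger)\subseteq\mathcal D(F)$. On this ball $F$ has continuous Fréchet derivatives with $\|F^{(j)}(x)\|\le j!\,K^j$ for all integers $1\le j\le k$.

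**(A3)** For some $L\ge0$ and all $x,\tilde x\in\mathcal B_\varrho(x^\dagger)$,

$$\|F'(x)(\tilde x-x)\|\le(1+L)\,\|F(\tilde x)-F(x)\|.$$

**(A4)** A known closed convex set $\mathcal M$ contains $x^\dagger$ and the initial guess $x_0$. There is a modulus $\psi$ such that $\|x-x^\dagger\|\le\psi(\|F(x)-y\|)$ for all $x$ in

$$\mathcal S:=\{x\in\mathcal M\cap\mathcal B_\varrho(x^\dagger):\ \Delta_s(x,x_0)\le\Delta_s(x^\dagger,x_0)\}.$$

Some comments are in order. By (A1) the space $\mathcal X$ is reflexive, and by [20] there is $C_s>0$ with

$$\Delta_s(\tilde x,x)\ge\frac{C_s}s\|\tilde x-x\|^s.\tag{5}$$

Nothing is required of $\mathcal Y$. Assumption (A2) holds on a sufficiently small ball whenever $F$ is of class $C^k$, respectively analytic, near $x^\dagger$.

Assumption (A3) follows from (2) by the triangle inequality. It compares two norms and says nothing about the angle between the two vectors. Inequalities of this kind at the single point $x=x^\dagger$ are used for Tikhonov regularization in [3]. Our positive results need only (A3), while our counterexamples satisfy (2).

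Assumption (A4) holds under a conditional stability estimate on $\mathcal M$. With $\mathcal M=\mathcal X$ it follows from a variational source condition, a concept going back to [9]:

$$c\,\Delta_s(x,x^\dagger)\le\Delta_s(x,x_0)-\Delta_s(x^\dagger,x_0)+\varphi(\|F(x)-y\|).$$

In that case $\psi$ is a multiple of $\varphi^{1/s}$, which is the usual rate for Tikhonov regularization.

Classical source conditions in Hilbert spaces, with $s=2$, are also covered. Let $x^\dagger-x_0=(A^\star A)^\nu w$ with $A=F'(x^\dagger)$ and $0<\nu\le\frac12$. For $x\in\mathcal S$ and $h=x^\dagger-x$ we have

$$\|h\|^2\le2\langle x^\dagger-x_0,h\rangle\le2\|w\|\,\|Ah\|^{2\nu}\|h\|^{1-2\nu}.$$

Together with (A3) this gives (A4) with $\psi(t)=Ct^{2\nu/(2\nu+1)}$.

Finally we set $\kappa:=k$ if $L<3$ and $\kappa:=\min\{k,3\}$ if $L\ge3$. The critical modulus is

$$\psi_*(t):=t^{1/\kappa}\quad(\kappa\ne\omega),\qquad \psi_*(t):=\frac1{\ln(e+1/t)}\quad(\kappa=\omega).$$

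## 3 The algorithm

Apart from a cap on the step size, the minimal error step of [8] is a Bregman projection of the current iterate onto a half-space containing $x^\dagger$. We keep this half-space, but project the initial guess instead and add a second half-space that summarizes the earlier steps. This device is due to Haugazeau [6]; for Bregman distances see [2]. Its purpose here is to keep the iterates in $\mathcal S$.

**Algorithm 3.1.**

**(S0)** Choose $\tau>1$ and $\eta\in(0,1)$ with $\gamma:=(1-\eta)\tau-(1+\eta)>0$. Start at $x_0$ with $n:=0$.

**(S1)** Put $r_n:=F(x_n)-y^\delta$. If $\|r_n\|\le\tau\delta$, stop.

**(S2)** Choose $y_n^*\in\mathcal Y^*$ with $\|y_n^*\|=1$ and $\langle y_n^*,r_n\rangle=\|r_n\|$. Put $g_n:=F'(x_n)^\star y_n^*$ and

$$H_n:=\{x:\ \langle g_n,x_n-x\rangle\ge(1-\eta)\|r_n\|-(1+\eta)\delta\},$$

$$W_n:=\{x:\ \langle J_s(x_n)-J_s(x_0),x-x_n\rangle\ge0\}.$$

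**(S3)** Let $x_{n+1}$ minimize $\Delta_s(\cdot,x_0)$ over $\mathcal M\cap H_n\cap W_n$. Increase $n$ by one and return to (S1).

For $\mathcal M=\mathcal X$ the update has the form

$$J_s(x_{n+1})=J_s(x_0)+\beta_n\big(J_s(x_n)-J_s(x_0)\big)-\mu_ng_n$$

with two Lagrange multipliers $\beta_n,\mu_n\ge0$. It is thus a modified Landweber step in the sense of [19]. The algorithm does not use $L$, $k$ or $\psi$.

**Lemma 3.1.** *Assume (A1), (A2), (A4) and $\delta>0$. Let $0<r<\varrho$ and $\Delta_s(x^\dagger,x_0)\le\frac{C_s}sr^s$. Suppose that*

$$\|T(x^\dagger,x)\|\le\eta\,\|F(x)-y\|\qquad\text{for all }x\in\mathcal S\text{ with }\|x-x^\dagger\|\le r.\tag{6}$$

*Then Algorithm 3.1 is well defined and stops at an index $N$ with*

$$N\le\Big(\frac{Kr}{\gamma\delta}\Big)^s,\qquad\|x_N-x^\dagger\|\le\psi\big((1+\tau)\delta\big).\tag{7}$$

**Proof.** For $x\in W_n$ the three-point identity gives

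$$\Delta_s(x,x_0)\ge\Delta_s(x,x_n)+\Delta_s(x_n,x_0).\tag{8}$$

We show by induction that $x^\dagger\in W_n$. This is clear for $W_0=\mathcal X$. If $x^\dagger\in W_n$, then (8) and (5) give $\|x_n-x^\dagger\|\le r$ and $x_n\in\mathcal S$. If the algorithm does not stop, (6) yields

$$\langle g_n,x_n-x^\dagger\rangle=\langle y_n^*,F(x_n)-y+T(x^\dagger,x_n)\rangle\ge\|r_n\|-\delta-\eta(\|r_n\|+\delta).$$

Hence $x^\dagger$ is feasible in (S3). The functional there is continuous, strictly convex and coercive, so $x_{n+1}$ exists and is unique. Its optimality condition states that every feasible point lies in $W_{n+1}$. This completes the induction.

From $x_{n+1}\in H_n$ we get $K\|x_{n+1}-x_n\|\ge\gamma\delta$. Since also $x_{n+1}\in W_n$, (8) and (5) show that $\Delta_s(x_n,x_0)$ increases by at least $\frac{C_s}s(\gamma\delta/K)^s$ in each step. It never exceeds $\frac{C_s}sr^s$, which bounds $N$. The error estimate is (A4) at $x_N\in\mathcal S$. ∎

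If (2) holds with $L<1$, then (6) is true for any $\eta\in[L,1)$, whatever $\psi$ is. Our task is to obtain (6) for larger $L$.

## 4 On an auxiliary problem for curves

Put $\Lambda:=1+L$. Under (A3), the restriction $g$ of $F$ to a line segment satisfies

$$\|g'(t)\|\,|u-t|\le\Lambda\,\|g(u)-g(t)\|\qquad\text{for all }t,u.\tag{9}$$

On a symmetric interval, even monomials violate (9) for every $\Lambda$, and odd monomials of degree at least three need $\Lambda\ge4$. We exploit this at a scale where one Taylor term dominates all the others. Such scales are found as for the central index in Wiman–Valiron theory [7].

**Lemma 4.1.** *Let $k\ge2$ be an integer and $\Lambda\ge1$, with $\Lambda<4$ if $k\ge4$. There is $c=c(k,\Lambda)$ such that every $g\in C^k([-R,R];\mathcal Y)$ with (9) satisfies*

$$\sup\|g''\|\le c\,\Big(\frac{\|g'(0)\|}R+R^{k-2}\sup\|g^{(k)}\|\Big).$$

**Proof.** The case $k=2$ is trivial, so let $k\ge3$. We may assume $R=1$ and $g(0)=0$. Put

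$$m:=k-1,\qquad D:=\sup\|g^{(k)}\|,\qquad p_j:=\frac{g^{(j)}(0)}{j!},\qquad\mu(r):=\max_{1\le j\le m}\|p_j\|r^j.$$

Let $b:=4$ if $k=3$ and $b:=4-\Lambda$ otherwise. Fix $Q>1$ with $2(1+\Lambda)k^2/Q<b$, and set $r_i:=Q^{2(i-m)}$ for $0\le i\le m$. Taylor's formula gives

$$\sup\|g''\|\le k^3\mu(1)+D\le k^3r_0^{-m}\mu(r_0)+D.$$

It therefore suffices to prove

$$\mu(r_0)\le\max\{\|p_1\|r_0,\ QD\}.\tag{10}$$

Assume $\mu(r_0)>QD$. Let $n(r)$ be the largest index at which the maximum $\mu(r)$ is attained. This function is non-decreasing with values in $\{1,\dots,m\}$. Hence $n(r_i)=n(r_{i+1})=:n$ for some $i<m$.

Put $r:=Qr_i=r_{i+1}/Q$. Comparing the terms at $r_i$ if $j<n$, and at $r_{i+1}$ if $j>n$, we obtain

$$\|p_j\|r^j\le Q^{-1}\|p_n\|r^n\qquad(j\ne n).$$

In particular $\mu(r)=\|p_n\|r^n$. Moreover $D<\mu(r)/Q$, since $\mu$ is increasing. For $f(t):=g(rt)/\mu(r)$ and $v:=p_n/\|p_n\|$, Taylor's formula now gives

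$$\|f(t)-t^nv\|\le\frac{k^2}Q,\qquad\|f'(t)-nt^{n-1}v\|\le\frac{k^2}Q\qquad(|t|\le1).$$

The curve $f$ also satisfies (9). Taking $t=1$ there, we find

$$n(1-u)-\Lambda\,|1-u^n|\le2(1+\Lambda)\frac{k^2}Q<b\qquad(|u|\le1).$$

For $n=2$ and $u=-1$ the left side equals $4$. For $n=3$ and $u=-\frac12$ it equals $\frac98(4-\Lambda)$. For $n\ge4$ and $u=0$ it is at least $4-\Lambda$. The last two cases can occur only if $k\ge4$, so each case is a contradiction.

Thus $n=1$. By monotonicity $n(r_0)=1$, which proves (10). ∎

The constant in Lemma 4.1 grows quickly with $k$. For analytic curves we therefore use the lemma only with $k=5$, and control the fifth derivative by the two-constants theorem [18]. We need the following form of it. Let $\Phi$ be holomorphic near the closed upper half-disc of radius $R$, with $|\Phi|\le m_1$ on the diameter and $|\Phi|\le1$ on the arc. Then, inside the half-disc,

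$$|\Phi(z)|\le m_1^{\,1-\mathfrak h(z)},\qquad\mathfrak h(z):=\frac2\pi\arg\frac{R+z}{R-z}\le\frac{2|z|}R.\tag{11}$$

**Lemma 4.2.** *Let $1\le\Lambda<4$. There are $S\ge2$ and $c>0$, depending only on $\Lambda$, with the following property. Let $g\in C^\infty([-R,R];\mathcal Y)$ satisfy (9) and $\sup\|g^{(j)}\|\le j!\,(2R)^{-j}$ for all $j\ge1$. For $\varepsilon>0$ put $\ell:=\ln(e+1/\varepsilon)$ and $r:=R/(S\ell)$. Then*

$$\sup_{|t|\le r}\|g''(t)\|\le c\,\Big(\frac{\|g'(0)\|}r+\frac\varepsilon{r^2}\Big).$$

**Proof.** Assume $g(0)=0$, let $S\ge2$ be arbitrary for the moment, and put $E:=\varepsilon+\|g(r)\|$.

For fixed $u$ the function $d(t):=\|g(t)-g(u)\|$ is Lipschitz, and (9) gives $|d'(t)|\le4d(t)/|t-u|$ almost everywhere. So $d(t)/|t-u|^4$ does not increase as $t$ moves away from $u$. With $u=r$ this yields

$$\|g(t)\|\le E+E(1+|t|/r)^4\qquad(t\le0),$$

and in particular $\|g(-r)\|\le17E$. Using $u=-r$ for $t\ge0$, we arrive at

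$$\|g(t)\|\le34E\,(1+|t|/r)^4\le136E\,|t/r+\mathrm i|^4\qquad(|t|\le R).$$

Let $y^*\in\mathcal Y^*$ have norm one. The Taylor series $\phi(z)$ of $\langle y^*,g(t)\rangle$ converges for $|z|<2R$ and represents this function on $[-R,R]$. It satisfies $|\phi(z)|\le1$ for $|z|\le R$.

We apply (11) to $\Phi(z):=\phi(z)/(z/r+\mathrm i)^4$ with $m_1=136E$. For $|z|\le Sr=R/\ell$ we have $m_1^{-\mathfrak h(z)}\le e^{\ell\mathfrak h(z)}\le e^2$. Since $\phi$ has real coefficients, it follows in both half-planes that

$$|\phi(z)|\le136e^2(1+S)^4E\qquad(|z|\le Sr).$$

Now use Cauchy's estimate on circles of radius $Sr/2$ and take the supremum over $y^*$. This gives $r^5\|g^{(5)}(t)\|\le c_1E/S$ for $|t|\le r$, with an absolute constant $c_1$. Lemma 4.1 on $[-r,r]$ then yields

$$r^2\sup_{|t|\le r}\|g''(t)\|\le c_2\big(r\|g'(0)\|+E/S\big),\tag{12}$$

where $c_2$ depends only on $\Lambda$. Choose $S:=\max\{2,2c_2\}$. By Taylor's formula and (12),

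$$E\le\varepsilon+(1+c_2)\,r\|g'(0)\|+E/2.$$

Inserting the resulting bound for $E$ into (12) proves the lemma. ∎

## 5 Self-improvement and convergence results

The first theorem holds in arbitrary real Banach spaces.

**Theorem 5.1.** *Assume (A2) and (A3). There is $C=C(k,L,K,\varrho)$ such that the following hold for all $x,\tilde x\in\mathcal B_{\varrho/2}(x^\dagger)$.*

*(i) If $k$ is an integer, and if $L<3$ or $k\le3$, then (3) holds.*

*(ii) If $k=\omega$ and $L<3$, then (4) holds, its right side being zero when $F(\tilde x)=F(x)$.*

**Proof.** Put $h:=\|\tilde x-x\|$ and $\varepsilon:=\|F(\tilde x)-F(x)\|\le Kh$. By (A3),

$$\|T(\tilde x,x)\|\le(1+\Lambda)\varepsilon,\tag{13}$$

so we may assume $\varepsilon>0$. The curve $g(t):=F(x+t(\tilde x-x)/h)$ is defined for $|t|\le\varrho/2$. It satisfies (9), $\|g'(0)\|\le\Lambda\varepsilon/h$ and $\|g^{(j)}\|\le j!\,K^j$. If $h\le\varrho/2$, then also

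$$\|T(\tilde x,x)\|\le h^2\sup_{0\le t\le h}\|g''(t)\|.\tag{14}$$

(i) For every $R\in(0,\varrho/2]$ we have

$$\|T(\tilde x,x)\|\le C\Big(\frac{\varepsilon h}R+h^2R^{k-2}\Big).$$

For $R\ge h$ this follows from (14) and Lemma 4.1, and for $R<h$ from (13). The admissible choice $R:=\frac\varrho2\big(\frac\varepsilon{Kh}\big)^{1/(k-1)}$ gives (3).

(ii) Apply Lemma 4.2 with $R:=\min\{\varrho/2,1/(2K)\}$, and let $r=R/(S\ell)$ be as there. If $h\le r$, then (14) gives

$$\|T(\tilde x,x)\|\le c\,h^2\Big(\frac{\Lambda\varepsilon}{hr}+\frac\varepsilon{r^2}\Big)\le c\,(1+\Lambda)\frac{\varepsilon h}r.$$

If $h>r$, then (13) gives the same bound with $c=1$. This is (4). ∎

Assumption (A2) remains true when $k$ is lowered, so the theorem always applies with $\kappa$ in place of $k$. Its conclusion then reads

$$\|T(\tilde x,x)\|\le C\,\big(h/\psi_*(\varepsilon)\big)^q\,\varepsilon,$$

where $q=\kappa/(\kappa-1)$ for finite $\kappa$ and $q=1$ for $\kappa=\omega$. For any $\eta>0$ and $c_0:=\min\{1,\eta/C\}$ we conclude that, on $\mathcal B_{\varrho/2}(x^\dagger)$,

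$$\|\tilde x-x\|\le c_0\,\psi_*(\|F(\tilde x)-F(x)\|)\quad\Longrightarrow\quad\|T(\tilde x,x)\|\le\eta\,\|F(\tilde x)-F(x)\|.\tag{15}$$

**Theorem 5.2.** *Assume (A1)–(A4), $\delta>0$, and $\psi(t)/\psi_*(t)\to0$ as $t\to0$. There is $r>0$, depending only on $k,L,K,\varrho,\psi,\eta$, with the following property. If $\Delta_s(x^\dagger,x_0)\le\frac{C_s}sr^s$, then Algorithm 3.1 is well defined and stops at an index $N$ with*

$$N\le\Big(\frac{Kr}{\gamma\delta}\Big)^s,\qquad\|x_N-x^\dagger\|\le\psi\big((1+\tau)\delta\big).$$

**Proof.** Choose $t_0>0$ with $\psi\le c_0\psi_*$ on $[0,t_0]$, and put $r:=\min\{\varrho/4,c_0\psi_*(t_0)\}$. Let $x\in\mathcal S$ with $\|x-x^\dagger\|\le r$, and put $\varepsilon:=\|F(x)-y\|$. Then $\|x-x^\dagger\|\le c_0\psi_*(\varepsilon)$. This follows from (A4) if $\varepsilon\le t_0$, and from the choice of $r$ otherwise. Now (15) gives (6), and Lemma 3.1 applies. ∎

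**Remark 5.1.** For $L<3$ the theorem covers every Hölder modulus if $F\in C^\infty$. If $F$ is analytic, it also covers $\psi(t)=O(|\ln t|^{-q})$ with $q>1$. For the source conditions of Section 2, the classical requirement $\nu\ge\frac12$ drops to $\nu>\frac1{2k-2}$ when $L<3$. For $F\in C^3$ it drops to $\nu>\frac14$ with any finite $L$.

**Remark 5.2.** Implication (15) also applies to the unmodified iteration of [8], without (A4). The proof of [8, Lemma 4.2] uses the cone condition only between the solution and iterates whose residual exceeds $\tau\delta$. Within distance $r<\varrho/2$ of $x^\dagger$, such pairs satisfy the premise of (15) if $r\le c_0\psi_*((\tau-1)\delta)$.

In that case the iteration, started as in Lemma 3.1 and run with $\eta$ in place of $L$, decreases the Bregman error and stops after $O(\delta^{-s})$ steps. For analytic $F$ and $L<3$ this covers all noise levels $\delta\ge Ce^{-c_0/r}$ when $r$ is small.

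## 6 Some lower bounds

The counterexamples act between Hilbert spaces. They hide a direction from the method, following the resisting oracle technique of Nemirovsky and Yudin [17]. The difficulty is to do this with a prescribed cone constant and prescribed smoothness.

Let $H$ be a Hilbert space, $a\in H$ a unit vector, $0\le\lambda\le1$, and $w:H\to[0,\infty)$ a $C^1$ function. Define

$$q(v):=\langle a,v\rangle\,w(v),\qquad G(v):=\big(\lambda(v-q(v)a),\ q(v)\big)\in H\times\mathbb R.$$

If $w(a)=1$, then $G(a)=(0,1)$ carries no information about $a$.

**Lemma 6.1.** *We have $\lambda\|u-v\|\le2\|G(u)-G(v)\|$ for all $u,v\in H$. Moreover:*

*(i) For $w(v)=\langle a,v\rangle^2$, the map $G$ satisfies (2) on $H$ with constant $3\sqrt{1+\lambda^2}$.*

*(ii) Let $\lambda>0$, and suppose that for some $\zeta>0$ and all $u,v\in H$,*

$$|\langle a,v\rangle|\,\|w'(v)\|\le\zeta,\qquad|\langle a,u\rangle|\,\big(w(v)-w(u)\big)\le\zeta\|u-v\|.\tag{16}$$

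*Then $G$ satisfies (2) on $H$ with constant $\sqrt{1+\lambda^2}\,(1+6\zeta/\lambda)$.*

**Proof.** The first claim follows from $\lambda v=G_1(v)+\lambda G_2(v)a$, where $G=(G_1,G_2)$. The linearization error of $G$ is that of $q$ times the vector $(-\lambda a,1)$, whose norm is $\sqrt{1+\lambda^2}$. Also $|q(u)-q(v)|\le\|G(u)-G(v)\|$.

(i) For real $t,t'$ put $m:=t^2+tt'+t'^2$. Then

$$t'^3-t^3=m(t'-t),\qquad t'^3-t^3-3t^2(t'-t)=(m-3t^2)(t'-t).$$

Since $4m-3t^2=(t+2t')^2\ge0$, we have $|m-3t^2|\le3m$.

(ii) Put $h:=u-v$ and $\bar w:=\max\{w(u),w(v)\}$. By (16),

$$|q(u)-q(v)-\bar w\langle a,h\rangle|\le\zeta\|h\|,\qquad|q'(v)h-w(v)\langle a,h\rangle|\le\zeta\|h\|.$$

As $0\le\bar w-w(v)\le\bar w$, the linearization error of $q$ is at most

$$\bar w|\langle a,h\rangle|+2\zeta\|h\|\le|q(u)-q(v)|+3\zeta\|h\|\le(1+6\zeta/\lambda)\,\|G(u)-G(v)\|.\qquad∎$$

Given $L>1$, we can choose first $\lambda\in(0,\frac12]$ and then $\zeta\in(0,1]$ so that the constant in (ii) is at most $L$.

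### a) Arbitrarily slow convergence above the critical modulus

A *deterministic method with budget $N(\delta)$* receives $x_0$, $y^\delta$ and $\delta$. It chooses adaptively at most $N(\delta)$ points of $\mathcal D(F)$ and learns $F$, $F'$ and $F''$ exactly at each of them. It then returns some $x^\delta\in\mathcal X$. The function $N(\delta)$ is finite but otherwise arbitrary, and all other computations are free.

We may assume that the method is defined for all inputs, by letting it return $x_0$ where it would otherwise fail or exceed its budget.

**Theorem 6.1.** *Let $L>1$, let $k\ge2$ be an integer or $\omega$, and let $\psi$ be a modulus such that $\psi^2$ is concave and*

$$\limsup_{t\to0}\ \psi(t)/\psi_*(t)=\infty.$$

*Fix a deterministic method with any budget, and a positive function $\chi$ with $\chi(\delta)\to0$ as $\delta\to0$. Then there are an operator $F$ from $\mathcal D(F)=\mathcal B_2(0)\subset\ell^2$ into $\ell^2\times\ell^2$, a solution $x^\dagger$, and initial guesses $z_m\to x^\dagger$ with the following properties.*

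*(i) (A2) holds with $K=\varrho=1$, and (2) holds on $\mathcal D(F)$ with constant $L$.*

*(ii) For each $x_0=z_m$, (A4) holds with $s=2$, $\mathcal M=\ell^2$ and the modulus $\psi$.*

*(iii) For each $x_0=z_m$ and the data $y^\delta=y$, the output satisfies*

$$\limsup_{\delta\to0}\ \|x^\delta-x^\dagger\|/\chi(\delta)=\infty.$$

**Proof.** *The profile.* We take $w(v)=W(\langle a,v\rangle)$ and write $p(t):=tW(t)$.

If $L\ge3$ and $k\ge3$, let $W(t):=t^2$ and choose $\lambda\in[0,1]$ with $3\sqrt{1+\lambda^2}\le L$. Lemma 6.1(i) applies.

In all other cases choose $\lambda,\zeta$ as after Lemma 6.1, and let

$$W(t):=\zeta\int_0^{bt}\frac{\sin^2u}u\,du.$$

The integral diverges at infinity, so we can fix $b>0$ with $W(1)=1$. We have $0\le tW'(t)\le\zeta$. For $0<|t'|\le|t|$ this gives

$$|t'|\,\big(W(t)-W(t')\big)\le\zeta|t'|\ln\frac{|t|}{|t'|}\le\zeta|t-t'|.$$

So (16) holds and Lemma 6.1(ii) applies.

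In both cases $W$ is even and increasing on $[0,\infty)$, with $W(0)=0$ and $W(1)=1$. Consequently

$$p(0)=p'(0)=p''(0)=0,\qquad|p(t)-1|\ge\tfrac12|t-1|\quad(t\in\mathbb R).\tag{17}$$

Put $\Gamma(\sigma):=C\sigma^{-\kappa}$ for finite $\kappa$ and $\Gamma(\sigma):=Ce^{C/\sigma}$ for $\kappa=\omega$. For a sufficiently large $C\ge1$,

$$\sigma^{-i}|p^{(i)}(t)|\le i!\,\Gamma(\sigma)\qquad(0<\sigma\le1,\ |t|\le2/\sigma,\ 0\le i\le k).\tag{18}$$

For the cubic profile, (18) is Cauchy's estimate on circles of radius $1/\sigma$. The same argument applies to the second profile when $k=\omega$, since $p$ is then entire of exponential type. For the second profile and finite $k=\kappa$, note that $p'(t)=W(t)+\zeta\sin^2(bt)$. All derivatives of $p$ of order at least two are therefore bounded, and $|p'(t)|\le C|t|$, $|p(t)|\le Ct^2$. This gives (18) as well.

*The scales.* For each $j\ge1$ choose $\varepsilon_j>0$ with $\psi(\varepsilon_j)\le1$ such that

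$$\sigma_j:=2^{-j-1}\psi(\varepsilon_j)\qquad\text{satisfies}\qquad\varepsilon_j\Gamma(\sigma_j)\le2^{-j-2}.\tag{19}$$

This is possible because, for fixed $c>0$, we have $\varepsilon\,\Gamma(c\psi(\varepsilon))\to0$ along every sequence $\varepsilon\to0$ with $\psi(\varepsilon)/\psi_*(\varepsilon)\to\infty$.

Next choose $\delta_j\to0$ with $\chi(\delta_j)\le\sigma_j/j$. Split $\ell^2$ into orthogonal finite-dimensional blocks $X_j$ with

$$\dim X_j>\sum_{i\le j}i\,\big(N(\delta_i)+1\big).$$

Let $A$ act on $X_j$ as multiplication by $\varepsilon_j/\sigma_j$. Since $\Gamma(\sigma)\ge1/\sigma$, this factor is at most $2^{-j-2}$.

*The operator.* Let $e_j$ be the unit vectors of $\ell^2$. For unit vectors $a_j\in X_j$, to be chosen below, put $t_j(x):=\langle a_j,x\rangle/\sigma_j$ and

$$F(x):=(\lambda Ax,0)+\sum_{j\ge1}\varepsilon_j\,p(t_j(x))\,(-\lambda a_j,e_j),\tag{20}$$

$$x^\dagger:=\sum_{j\ge1}\sigma_ja_j,\qquad z_m:=\sum_{j\le m}\sigma_ja_j\quad(m\ge0).$$

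Then $\|x^\dagger\|<1$, and $y=F(x^\dagger)=(0,\sum_j\varepsilon_je_j)$ does not depend on the $a_j$.

By (18) and (19), the series of $i$-th derivatives in (20) converges uniformly on $\mathcal B_2(0)$, with norm at most $i!/2$. This gives (A2).

If $P_j$ denotes the orthogonal projection onto $X_j$, then $F$ is the orthogonal sum of the maps $\varepsilon_jG(P_jx/\sigma_j)$, where $G$ is formed with $a=a_j$. Squaring and adding their cone inequalities gives (2). This proves (i).

*Stability.* Let $d:=\|F(x)-y\|$ and $u_j:=|1-t_j(x)|$. By (17), $u_j\le2d/\varepsilon_j$. Since $\psi^2$ is concave and non-decreasing, $\min\{1,d/\varepsilon_j\}\le\psi(d)^2/\psi(\varepsilon_j)^2$. With $2u\le\frac12u^2+2\min\{1,u\}$ we obtain

$$2\langle x^\dagger-z_m,x^\dagger-x\rangle\le\sum_j2\sigma_j^2u_j\le\frac12\|x-x^\dagger\|^2+\psi(d)^2\sum_j\frac{4\sigma_j^2}{\psi(\varepsilon_j)^2}.$$

The last sum equals $\frac13$. Expanding $\|x-z_m\|^2$ yields the variational source condition

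$$\tfrac12\|x-x^\dagger\|^2\le\|x-z_m\|^2-\|x^\dagger-z_m\|^2+\tfrac13\psi(d)^2,$$

which implies (ii).

*The directions.* Suppose that $a_1,\dots,a_{j-1}$ have been chosen. Let $F_j$ be the operator (20) with the sum restricted to indices below $j$. At stage $j$, run the method on $F_j$ with data $y$ and noise level $\delta_j$, once for each initial guess $z_0,\dots,z_{j-1}$. Record all evaluation points and outputs. By the choice of $\dim X_j$, there is a unit vector $a_j\in X_j$ orthogonal to everything recorded at the stages $1,\dots,j$.

Every point $x$ recorded at stage $j$ now satisfies $t_i(x)=0$ for all $i\ge j$. By (17), $F$ and $F_j$ agree at these evaluation points together with their first two derivatives. The runs of stage $j$ are therefore also the runs of the method on $F$. Their outputs are orthogonal to $a_j$. Hence, for $x_0=z_m$ and all $j>m$,

$$\|x^{\delta_j}-x^\dagger\|\ge\sigma_j\ge j\,\chi(\delta_j).$$

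This proves (iii). ∎

**Remark 6.1.** We note some consequences of the construction.

- The derivatives $F'(x)$ are compact. Unless $L=3$ we may take $\lambda>0$, and then $F$ is injective.
- The pair $x=x^\dagger-\sigma_ja_j$, $\tilde x=x^\dagger$ satisfies $\|\tilde x-x\|=2^{-j-1}\psi(\varepsilon_j)$ and $\|T(\tilde x,x)\|\ge\varepsilon_j=\|F(\tilde x)-F(x)\|$. So $\psi_*$ cannot be replaced by $\psi$ in (15). In particular, for each $k\ge4$ estimate (3) fails for some cubic polynomial with $L=3$, and so does (4).
- The budget $N(\delta)=\lceil e^{1/\delta}\rceil$ covers every method whose cost is polynomial in $1/\delta$, even if the polynomial depends on $F$ and $x_0$.
- Theorem 5.2 cannot be reduced to the case $L<1$ by shrinking the ball. Take (20) with $1<L<3$ and $k=\omega$. The pairs $x=0$, $\tilde x=\sigma_ja_j$ rule out a constant below one on every ball around zero. On the other hand, $\|F(\tilde x)-F(x)\|\ge\frac\lambda2\|A(\tilde x-x)\|$ gives Hölder stability on $\mathcal M=\{A^\nu v:\|v\|\le1\}$ for each $\nu>0$. So Theorem 5.2 applies at the solution zero.

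### b) Randomized methods and mildly ill-posed problems

In Theorem 6.1 the singular values of $A$ may decay very slowly, and the method is deterministic. The threshold $\delta^{1/k}$ depends on neither feature.

For $\alpha,\beta>0$ let

$$A:=\operatorname{diag}(i^{-\alpha})\ \text{ on }\ell^2,\qquad\mathcal M:=\Big\{x:\ \sum_ii^{2\beta}x_i^2\le1\Big\},\qquad\theta:=\frac\beta{\alpha+\beta}.$$

We consider operators with

$$c\,\|A(\tilde x-x)\|\le\|F(\tilde x)-F(x)\|\le C\,\|A(\tilde x-x)\|.\tag{21}$$

By the interpolation inequality, they satisfy (A4) on $\mathcal M$ with a multiple of $t^\theta$. If $\theta>1/k$ and $L<3$, Theorem 5.2 gives locally the error $O(\delta^\theta)$ after $O(\delta^{-2})$ steps.

**Theorem 6.2.** *Let $L>1$, let $k\ge2$ be an integer, and let $\theta<1/k$. There are $c,C>0$ with the following property. Let $N\ge2$, and consider a randomized method that uses the exact data and the values of $F$ and all its derivatives at $N$ adaptively chosen points. Then there are $F:\ell^2\to\ell^2\times\mathbb R$ and $x^\dagger\in\mathcal M$ such that (2), (21) and (A2) with $K=1$ hold, $\|x^\dagger\|\le C(\ln N)^{-\beta}$, and the error is at least $c(\ln N)^{-\beta}$ with probability at least $\frac12$.*

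Thus a uniform error bound $O(\delta^\theta)$ requires $\exp(c'\delta^{-1/(\alpha+\beta)})$ evaluations for some $c'>0$. This remains true if the solutions are confined to an arbitrarily small fixed ball around $x_0=0$.

**Proof.** Choose $\lambda,\zeta$ as after Lemma 6.1. Let $P$ be the projection onto the coordinates $d<i\le2d$, and let $a$ have the entries $\pm d^{-1/2}$ there and zero elsewhere. Fix a $C^\infty$ function $\Theta$ with $\Theta=0$ on $(-\infty,-4]$, $\Theta=1$ on $[-1,\infty)$ and $0\le\Theta'\le\frac12$. Put

$$n(v):=(1+\|Pv\|^2)^{1/2},\qquad\vartheta(v):=\frac{|\langle a,v\rangle|}{n(v)},\qquad w(v):=\Theta\big(\zeta\ln\vartheta(v)\big),$$

with $w(v):=0$ if $\vartheta(v)=0$. Then $w$ is smooth, $w(a)=1$, and $w$ vanishes where $\vartheta\le\vartheta_0:=e^{-4/\zeta}$.

We check (16). The first inequality follows from $|\langle a,v\rangle|\,\|(\ln\vartheta)'(v)\|\le2$. For the second, it suffices to consider $0<\vartheta(u)\le\vartheta(v)$. Since $\vartheta\le1$ and $n$ is 1-Lipschitz,

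$$|\langle a,u\rangle|\ln\frac{\vartheta(v)}{\vartheta(u)}\le n(u)\vartheta(v)-|\langle a,u\rangle|=\vartheta(v)\big(n(u)-n(v)\big)+|\langle a,v\rangle|-|\langle a,u\rangle|\le2\|u-v\|.$$

The function $q(v)$ is the value at $(1,Pv)$ of a positively 1-homogeneous function on $\mathbb R\times\ell^2$. Away from the origin, that function is a fixed smooth function of $\langle a,\cdot\rangle$ and the squared norm. As $\|(1,Pv)\|\ge1$, the derivatives of $q$ of orders $1,\dots,k$ are bounded independently of $d$ and $a$.

Now set

$$\varepsilon:=(2d)^{-\alpha-\beta},\qquad F(x):=\varepsilon\,G(Ax/\varepsilon),\qquad x^\dagger:=\varepsilon A^{-1}a.$$

Then $x^\dagger\in\mathcal M$, $\|x^\dagger\|\le(2d)^{-\beta}$ and $y=(0,\varepsilon)$. Lemma 6.1 and the bound for $q'$ give (2) and (21).

Since $\|PA\|\le d^{-\alpha}$, the $i$-th derivative of $F-(\lambda A,0)$ is of order $\varepsilon(d^{-\alpha}/\varepsilon)^i=O(d^{\,i\beta-\alpha-\beta})$. This tends to zero for $1\le i\le k$, because $\theta<1/k$. So (A2) holds with $K=1$ for all $d\ge d_0$.

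Let $d$ be the least integer with $d\ge d_0$ and $2(N+1)e^{-d\vartheta_0^2/2}\le\frac12$. Then $d$ is of order $\ln N$. Run the method on the linear operator $(\lambda A,0)$ with data $y$, and draw the signs of $a$ uniformly and independently of this run. By Hoeffding's inequality, with probability at least $\frac12$ all evaluation points and the output $x$ satisfy

$$|\langle a,v\rangle|\le\vartheta_0\|Pv\|,\qquad v:=Ax/\varepsilon.\tag{22}$$

On this event $F$ equals $(\lambda A,0)$ near every evaluation point, so the method behaves identically on $F$. For the output, (22) excludes $\|Pv-a\|<\frac12$, since that would give $\langle a,v\rangle>\frac13\|Pv\|$. Hence

$$\|x-x^\dagger\|\ge d^\alpha\varepsilon\,\|Pv-a\|\ge2^{-\alpha-\beta-1}d^{-\beta}.$$

By averaging, there is a fixed choice of signs for which this holds with probability at least $\frac12$. ∎

## 7 Conclusions

For smooth operators, a tangential cone condition with any constant below three nearly implies the strong cone condition. Under a stability estimate below the critical modulus, this is enough for a Landweber-type method to attain locally the corresponding rate. For $L>1$ the lower bounds show that the constant three and the moduli $\delta^{1/k}$, $\delta^{1/3}$ and $1/|\ln\delta|$ are limits for all deterministic methods that use derivatives up to order two.

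Some cases are not decided here. We have no lower bound for $L=1$, nor for moduli of exactly the critical order. For the thresholds $\delta^{1/3}$ (with $k>3$) and $1/|\ln\delta|$, we do not know whether randomization with exact evaluations, or a prescribed decay of the singular values, changes the picture.
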